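# Adding Queries to Any Online Algorithm: An Iteration Law for Finite-Precision Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

In online learning with queries, a player may inspect a few bits of the coming loss vector before she acts, and she sees the whole vector afterwards. Chiang and Lu asked whether every online algorithm can be modified to profit from such queries. We answer this question for an oblivious adversary, an arbitrary action set, and a fixed set of $K$-bit loss values. Any algorithm with regret $O(T^\alpha)$, where $1/2\le\alpha<1$, can be used as a black box to build one which plays the best of $k$ actions, makes at most $kK-1$ bit queries per round, and has regret $O(T^{\alpha^k}\ln T)$. We also construct problems on which the exponent $\alpha^k$ is optimal for every $k$. For $\alpha>1/2$, the upper and lower bounds are both of order $T^{\alpha^k}$ for each fixed $k$, and the worst-case budget needed for polylogarithmic regret is $(1+o(1))K\log_{1/\alpha}\ln T$ bits per round. Finally, for every individual problem with binary losses and every fixed $B$, the regret with $B+1$ queries is at most $O(\ln T)$ times one plus the realizable mistake bound with $B$ queries.

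## 1 Introduction

Someone who makes the same kind of decision every day can often afford a quick check before committing. She may look up the traffic on two routes, or test a few candidate answers before submitting one. The online learning problem models repeated decisions without such checks. In each of $T$ rounds, a player picks an action and then learns the losses of all actions. Her regret is the amount by which her total loss exceeds that of the best fixed action. With $N$ actions the optimal regret is $\Theta(\sqrt{T\ln N})$, and sublinear regret is also possible for many problems with infinitely many actions [3].

Chiang and Lu [4] added queries to this problem. Each loss is a $K$-bit value, distinct values are at least $\delta$ apart, and the player may read $B$ bits of the loss vector before acting. Their adversary may choose each bit after seeing the query for it. They showed that the regret then has phase transitions near $B=NK/2$, and that much smaller budgets save only a constant factor. They also raised three questions. Do queries become more powerful if the losses are fixed in advance? Can an arbitrary online algorithm be modified to use them? What happens with other kinds of queries?

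Later work addressed the first and third questions for particular problems. Falck and Orton [6] obtained regret $O(T^{1/(k+1)}(\ln N)^{k/(k+1)})$ by playing the best of $k$ actions. Bhaskara et al. [2] showed that one comparison per round gives regret $O(\ln N)$ for $N$ actions, and regret independent of $T$ for linear losses in finite dimension. Russo et al. [13] studied queries which are available in only some rounds. Di Gregorio et al. [5] extended this to convex losses in dimension $d$, where one comparison in every round gives $O(d\ln T)$. All these results rely on specific algorithms and on a finite number of actions or dimensions, so they leave the second question open.

We answer the second question for losses fixed in advance. The action set and the set of possible loss vectors are arbitrary, and we keep the finite precision of [4]. Suppose that the problem has an algorithm with a concave sublinear regret bound $R(\cdot)$. We show that, in any query model, one more comparison per round improves a regret of $\rho$ to
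$$R(O(\rho+1))+O\big(\sqrt{\rho\ln T}+\ln T\big).$$
Up to the additive terms, each comparison applies the regret function once more. With binary losses a comparison costs one bit. Thus any $O(\sqrt T)$ bound becomes $T^{1/4},T^{1/8},T^{1/16},\dots$ with $1,2,3,\dots$ bits, up to a factor $O(\ln T)$.

The results of [2, 5] might suggest that a constant budget always gives logarithmic regret. We show that this is false, and that the gradual improvement above is the best possible in general. For problems with regret $O(T^\alpha)$ without queries, where $1/2\le\alpha<1$, we obtain the following exponents of $T$.

| Queries per round | Upper bound | Lower bound |
|---|---|---|
| $B$ bits of binary losses | $\alpha^{B+1}$ | $\alpha^{B+1}$ |
| $B$ bits of $K$-bit losses | $\alpha^{\max\{1,\lfloor (B+1)/K\rfloor\}}$ | $\alpha^{\lceil (B+1)/K\rceil}$ |
| $B$ arbitrary yes/no questions | $\alpha^{2^B}$ | $\alpha^{2^B}$ |

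When $\alpha=1/2$, the problem used for the lower bounds has regret $O(\sqrt T\ln^2T)$ without queries, so there the match concerns exponents only. Finite precision is essential. With real-valued losses, there is a problem of regret $\Theta(\sqrt T)$ on which no finite budget saves more than a constant factor.

Our algorithm uses the new comparison to set a challenger against the action that the player would otherwise take. A second copy of the given algorithm would supply good challengers if we could run it only on the rounds where the player does worse than the best action. We do not know the best action, but finite precision lets us build a filter which flags all of those rounds, along with some others. If few rounds are flagged, the second copy has a small regret. If many are flagged, the filter itself supplies challengers which win back the entire regret.

We also prove a bound which adapts to the individual problem. For a fixed budget, and up to a logarithmic factor, one more comparison is worth as much as being told the loss of the best action after every round. For binary losses, this reduces regret to the realizable case, in which some action has zero total loss.

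Some of our tools come from earlier work. Guessing the rounds on which to update a learner is due to Ben-David, Pál, and Shalev-Shwartz [1], and was developed in [7, 12]. It was combined with random sampling of rounds in [11]. The fact that a comparison saves the variance of the loss is from [5], following [2]. Moran et al. [8] studied the benefit of predicting longer lists in classification. Neu and Zhivotovskiy [9] obtained logarithmic regret for Littlestone classes by allowing abstention.

Three questions remain. Our algorithm runs polynomially many copies of the given one, with a degree depending on $R$ and $\delta$, and we do not know when far fewer copies suffice. The two bounds for $K$-bit losses can differ by one factor of $\alpha$ when $K$ does not divide $B+1$. Finally, we do not treat bandit feedback.

Section 2 gives the definitions, and Section 3 treats a simple special case. Sections 4 and 5 prove the main result. Section 6 gives the bound for individual problems, and Section 7 proves the lower bounds.

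## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $\mathbb N=\{1,2,\dots\}$, and $x_+=\max\{x,0\}$. All functions that we integrate are assumed to be measurable.

A *problem* consists of a set $\mathcal X$ of actions, a nonempty benchmark set $\mathcal H\subseteq\mathcal X$, and a set $\mathcal L$ of loss vectors $\ell:\mathcal X\to V$. It is *proper* if $\mathcal H=\mathcal X$. Our upper bounds hold for every $\mathcal H$, and our lower bounds use proper problems. The set $V\subseteq[0,1]$ has an order-preserving encoding by $K$-bit strings, and its elements are at least $\delta\in(0,1]$ apart. We regard $K$ and $\delta$ as constants. The losses are *binary* if $V=\{0,1\}$ and $K=\delta=1$. For a distribution $p$ on actions, $\ell(p)$ denotes the expected loss.

A deterministic query procedure ends with an action which depends on the loss vector. We therefore describe it by a *rule* $r:\mathcal L\to\mathcal X$. A *query model* $\mathcal Q$ is a set of rules. It has *width* $k$ if the range of each rule has at most $k$ elements. The model $\mathcal Q^+$ allows one more comparison: the player names a rule $r\in\mathcal Q$ and an action $b$, and plays the better of $r(\ell)$ and $b$.

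The adversary is oblivious, which means that it fixes $\ell^1,\ell^2,\ldots\in\mathcal L$ before play begins. In round $t$, an algorithm picks a random rule $r^t$, suffers $\ell^t(r^t(\ell^t))$, and then sees $\ell^t$. It has *regret at most $\rho$ over $T$ rounds* if every sequence of length $n\le T$ satisfies
$$\mathbb E\sum_{t=1}^n\ell^t(r^t(\ell^t))-\min_{a\in\mathcal H}\sum_{t=1}^n\ell^t(a)\le\rho .$$
The left side depends only on the marginal distribution of each $r^t$. So we may identify an algorithm $\mathcal A$ with the map which sends a history $\sigma$ to the next distribution $\mathcal A(\sigma)$.

Without queries, all rules are constant. Adding $k-1$ comparisons gives the *$k$-list* model, in which the player names $k$ actions and receives the smallest of their losses. This model has width $k$.

**Lemma 2.1.** *A best action in a list of $k$ actions can be found with at most $kK-1$ bit queries, or with $\lceil\log_2k\rceil$ arbitrary yes/no questions.*

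*Proof.* With arbitrary questions, ask for the index of a best action. With bit queries, assume $k\ge2$. Read the first $k-1$ losses, and let $c$ be the smallest code among them. Then read the leading $K-1$ bits of the last loss. If these differ from the leading bits of $c$, the order is known. Otherwise, choose the last action exactly when $c$ ends in $1$. ∎

We use two standard forms of the weighted average algorithm [3]. There are countably many experts $\omega$, with positive initial weights $\pi_\omega$ summing to one. In each round, the algorithm follows an expert chosen with probability proportional to its weight. The following lemma is proved in Appendix A.

**Lemma 2.2.** *Let $0<\eta\le1$, and let $\omega$ be any expert.*

*(a) Suppose the experts suffer losses $c\in[0,1]$, and weights are multiplied by $e^{-\eta c}$. If $\omega$ has total loss $L$, then the expected total loss of the algorithm is at most $(1+\eta)L+(2/\eta)\ln(1/\pi_\omega)$.*

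*(b) Suppose the experts earn gains $g\in[0,1]$, and weights are multiplied by $(1+\eta)^g$. If $\omega$ has total gain $G$, then the expected total gain of the algorithm is at least $(1-\eta/2)G-(1/\eta)\ln(1/\pi_\omega)$.*

## 3 A Special Case

We begin with a case in which it is easy to see why the regret function gets iterated. A sequence of binary loss vectors is *realizable* if some action in $\mathcal H$ has zero loss throughout. Let $R^{\circ k}$ denote the $k$-fold composition of $R$ with itself.

**Theorem 3.1.** *Let the losses be binary, and let $R:[0,\infty)\to[0,\infty)$ be nondecreasing and concave. Suppose that an algorithm $\mathcal A_0$ without queries has expected loss at most $R(n)$ on every realizable sequence of length $n$, for all $n$. Then there is an algorithm $\mathcal A_1$ with $B$ bit queries per round whose expected loss on every realizable sequence of length at most $T$ is at most $R^{\circ(B+1)}(T)$.*

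The idea, which resembles boosting by filtering [14], is to train each copy of $\mathcal A_0$ on the failures of the earlier copies.

*Proof.* The algorithm $\mathcal A_1$ keeps $B+1$ copies of $\mathcal A_0$ with independent coins. In each round, it samples one action from each copy and plays the best, using Lemma 2.1. It passes the loss vector to copy $j$ exactly when the actions of copies $1,\dots,j-1$ all have loss $1$.

Let $n_j$ be the number of rounds in which the first $j$ actions all have loss $1$, so that $n_0\le T$. Given the coins of the earlier copies, copy $j$ faces a fixed realizable sequence of length $n_{j-1}$. By Jensen's inequality,
$$\mathbb E n_j\le\mathbb E R(n_{j-1})\le R(\mathbb En_{j-1}).$$
The loss of $\mathcal A_1$ is $n_{B+1}$, and the theorem follows by induction. ∎

This argument fails on general sequences. If the best action has total loss $L$, the second copy may receive about $L+R(T)$ rounds, and $L$ can be linear in $T$. We need a way to discard the rounds in which nothing can be gained.

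## 4 Main Result

We now consider an arbitrary problem. Let $R:[0,\infty)\to[0,\infty)$ be nondecreasing and concave, with $R(n)=o(n)$. Let $m$ be the least positive integer with $R(m)\le\delta m/2$, and put
$$\Lambda=m\ln(T+1).$$
Note that $m$ does not depend on $T$.

**Theorem 4.1.** *Suppose that an algorithm $\mathcal A_0$ without queries has regret at most $R(n)$ over $n$ rounds, for all $n$. Let $\mathcal C$ be an algorithm in any query model $\mathcal Q$, with regret at most $\rho\ge0$ over $T$ rounds. Then there is an algorithm $\mathcal A_2$ in $\mathcal Q^+$, using $\mathcal A_0$ and $\mathcal C$ as black boxes, whose regret over $T$ rounds is at most*
$$R(2\rho/\delta+m)+\sqrt{2\rho\Lambda}+\Lambda. \tag{4.1}$$

Starting from $\mathcal C=\mathcal A_0$ and applying the theorem repeatedly gives the following.

**Corollary 4.1.** *Suppose that $\mathcal A_0$ is as above with $R(n)=Cn^\alpha$, where $1/2\le\alpha<1$. For all $k\ge1$ and $T\ge2$, there is a $k$-list algorithm with regret at most $C'T^{\alpha^k}\ln T$, where $C'$ depends only on $C$, $\alpha$, and $\delta$. If $\alpha>1/2$ and $k$ is fixed, the regret is $O(T^{\alpha^k})$.*

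Together with Lemma 2.1, this gives the upper bounds in the table of Section 1. Since $C'$ does not depend on $k$, a budget of $K\lceil\log_{1/\alpha}\ln T\rceil$ bits gives regret $O(\ln T)$. The theorem also applies to slower rates. For any sublinear $R$ and any fixed $\varepsilon>0$, the bound (4.1) is at most $\varepsilon\rho+O(\ln T)$. So each additional comparison improves the order of the regret until it reaches $O(\ln T)$.

### 4.1 The Algorithm $\mathcal A_2$

The algorithm runs $\mathcal C$ unchanged. Let $z^t\in V$ be the loss which $\mathcal C$ would suffer in round $t$. The player can compute it once $\ell^t$ is revealed. If the challenger $b$ is drawn from a distribution $p$, the comparison saves
$$\mathrm{sav}^t(p)=\mathbb E_{b\sim p}\,(z^t-\ell^t(b))_+$$
in expectation. This quantity lies in $[0,1]$ and is at least $z^t-\ell^t(p)$.

For each set $S\subseteq[T]$ with $|S|<m$, we create two experts which propose challengers. The first is the *filter* $f_S$. It runs $\mathcal A_0$ on the rounds in $S$, and in round $t$ it proposes
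$$f_S^t=\mathcal A_0(\ell^s:s\in S,\ s<t).$$
We say that round $t$ is *flagged* if $t\in S$ or $\ell^t(f_S^t)\le z^t-\delta/2$. Let $U_S$ be the set of flagged rounds. Whether $t\in U_S$ is known at the end of round $t$. The second expert $g_S$ runs $\mathcal A_0$ on the flagged rounds, and proposes
$$g_S^t=\mathcal A_0(\ell^s:s\in U_S,\ s<t).$$

There are at most $2(T+1)^{m-1}\le e^\Lambda$ experts, and they start with equal weights. Let $\eta=\min\{1,\sqrt{2\Lambda/\rho}\}$, with $\eta=1$ if $\rho=0$. In round $t$, $\mathcal A_2$ does the following.

**Step 1.** Obtain a rule from $\mathcal C$. Choose an expert with probability proportional to its weight, and draw a challenger from its proposal.

**Step 2.** Run the rule, compare its output with the challenger, and play the better action.

**Step 3.** After seeing $\ell^t$, multiply the weight of each expert by $(1+\eta)^{\mathrm{sav}^t(p)}$, where $p$ is its proposal.

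### 4.2 Proof of Theorem 4.1

Fix a sequence of length at most $T$, and let $a^*$ be a best action in $\mathcal H$. Fix also the coins of $\mathcal C$, so that all $z^t$ are determined, and let
$$\Delta=\sum_t\big(z^t-\ell^t(a^*)\big).$$
The key fact is that some expert wins back almost all of $\Delta$.

**Lemma 4.1.** *If $\Delta\ge0$, some expert has a total saving of at least $\Delta-R(2\Delta/\delta+m)$.*

We prove the lemma in Section 5. Given the coins of $\mathcal C$, the expected regret of $\mathcal A_2$ is $\Delta-G$, where $G\ge0$ is its expected total saving. If $\Delta\ge0$, Lemma 4.1 and Lemma 2.2(b) give $\Delta-G\le\varphi(\Delta)$, where
$$\varphi(x)=R(2x/\delta+m)+\eta x/2+\Lambda/\eta .$$
So in all cases $\Delta-G\le\psi(\Delta)$, where $\psi(x)=x$ for $x<0$ and $\psi(x)=\min\{x,\varphi(x)\}$ for $x\ge0$.

The function $\psi$ is nondecreasing. It is concave on $[0,\infty)$ and linear on $(-\infty,\varphi(0)]$. Since $\varphi(0)>0$, it is concave on the whole line. Averaging over the coins of $\mathcal C$ and using $\mathbb E\Delta\le\rho$, we bound the regret by
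$$\mathbb E\psi(\Delta)\le\psi(\mathbb E\Delta)\le\psi(\rho)\le\varphi(\rho).$$
Our choice of $\eta$ gives $\eta\rho/2+\Lambda/\eta\le\sqrt{2\rho\Lambda}+\Lambda$, which proves (4.1). ∎

### 4.3 Proof of Corollary 4.1

Let $\rho_1=CT^\alpha$, and let $\rho_{k+1}$ be the value of (4.1) at $\rho=\rho_k$. By Theorem 4.1, some $k$-list algorithm has regret at most $\rho_k$.

Put $y_k=T^{\alpha^k}\ge1$, and choose $c\ge\max\{1,C\}$ so large that $C(3c/\delta)^\alpha+\sqrt{2c}+1\le c$. We claim that $\rho_k\le cy_k\Lambda$. This holds for $k=1$, because $\Lambda\ge m\ge1$ when $T\ge2$. If it holds for $k$, then
$$\rho_{k+1}\le C(3cy_k\Lambda/\delta)^\alpha+\sqrt{2cy_k}\,\Lambda+\Lambda\le cy_{k+1}\Lambda,$$
using $\sqrt{y_k}\le y_k^\alpha=y_{k+1}$. This proves the first statement.

If $\alpha>1/2$ and $\rho_k=O(y_k)$ as $T\to\infty$, then the first term of (4.1) is $O(y_{k+1})$ and the other two are $o(y_{k+1})$. The second statement follows by induction. ∎

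## 5 Proof of Lemma 4.1

We construct the set $S$ by scanning the rounds in order. We put $t$ into $S$ exactly when
$$\ell^t(f_S^t)>\ell^t(a^*)+\delta/2 .$$
This is well defined, because $f_S^t$ depends only on the earlier elements of $S$. If $S$ reached $m$ elements, then $\mathcal A_0$ would have regret greater than $\delta m/2\ge R(m)$ on those $m$ loss vectors, which is impossible. Hence $|S|<m$, and both $f_S$ and $g_S$ are among our experts.

Consider a round $t\notin U_S$. Then
$$z^t<\ell^t(f_S^t)+\delta/2\le\ell^t(a^*)+\delta .$$
Both $z^t$ and $\ell^t(a^*)$ belong to $V$, so $z^t\le\ell^t(a^*)$. This is the step which uses finite precision. It follows that
$$\sum_{t\in U_S}\big(z^t-\ell^t(a^*)\big)\ge\Delta. \tag{5.1}$$

Let $n=|U_S|$, and recall that savings are never negative. We consider two cases.

First, suppose that $n\ge2\Delta/\delta+m$. The filter saves at least $\delta/2$ in each round of $U_S\setminus S$. Its total saving is therefore at least $(n-m)\delta/2\ge\Delta$.

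Next, suppose that $n<2\Delta/\delta+m$. On the rounds of $U_S$, the expert $g_S$ is a run of $\mathcal A_0$ on a sequence of length $n$. By (5.1), its total saving is at least
$$\sum_{t\in U_S}\big(z^t-\ell^t(g_S^t)\big)\ge\sum_{t\in U_S}\big(z^t-\ell^t(a^*)\big)-R(n)\ge\Delta-R(2\Delta/\delta+m).$$
This proves the lemma. ∎

## 6 The Regret of an Individual Problem

Theorem 4.1 uses nothing about a problem except its regret without queries. Some problems benefit much more from queries, and we now give a bound which reflects this.

An *informed* algorithm plays against a loss sequence together with a hidden action $a^*\in\mathcal H$. After round $t$, it is told $v^t=\ell^t(a^*)$ as well as $\ell^t$. Its regret is measured against $a^*$, in the worst case over $a^*$ and over all sequences of length at most $T$. An informed algorithm may ignore $v^t$, so the optimal informed regret is at most the optimal ordinary regret. One more comparison gives an approximate converse.

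**Theorem 6.1.** *Let $\mathcal Q$ have width $k$, and let $\Gamma=\ln(2^K(T+1))$. If an informed algorithm $\mathcal I$ in $\mathcal Q$ has regret at most $M$ over $T$ rounds, then an ordinary algorithm $\mathcal A_3$ in $\mathcal Q^+$ has regret at most $4k\Gamma M/\delta+k$ over $T$ rounds.*

For binary losses and $B$ bit queries, let $\mathrm{Reg}_B(T)$ be the optimal regret over $T$ rounds. Let $\mathrm{Mis}_B(T)$ be the optimal worst-case expected loss on realizable sequences of length at most $T$.

**Corollary 6.1.** *For every problem with binary losses and every $B\ge0$,*
$$\mathrm{Mis}_{B+1}(T)\le\mathrm{Reg}_{B+1}(T)\le(B+1)\big(4\,\mathrm{Mis}_B(T)\ln(2T+2)+1\big).$$

In particular, a binary problem has polylogarithmic regret with some constant budget if and only if it has a polylogarithmic realizable mistake bound with some constant budget. With Theorem 3.1, the corollary also turns a mistake bound $O(T^\alpha)$ without queries, for any $0<\alpha<1$, into regret $O(T^{\alpha^B}\ln T)$ with any fixed budget $B\ge1$.

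### 6.1 The Algorithm $\mathcal A_3$

Define $\mathcal I$ arbitrarily on histories which are consistent with no $a^*$. The algorithm draws independent bits $\xi_1,\dots,\xi_T$, each equal to $1$ with probability $\lambda=\delta/(2k\Gamma)$.

An expert is a partial function $\omega$ from $[T]$ to $V$, and $|\omega|$ denotes the size of its domain. The expert keeps a history $\sigma$, which is initially empty. In round $t$ it proposes the distribution $\mathcal I(\sigma)$ on rules. Let $c_\omega^t$ be the expected loss of this proposal on $\ell^t$. After the round, the expert forms a guess $\hat v$ of $v^t$. The guess is $\omega(t)$ if this is defined, and otherwise it is an element of $V$ nearest to $c_\omega^t$. The expert appends $(\ell^t,\hat v)$ to $\sigma$ exactly when $\xi_t=1$ and $\hat v<c_\omega^t$.

The initial weight $\pi_\omega$ is the probability of obtaining $\omega$ when each $t$ independently enters the domain with probability $1/(T+1)$ and receives a uniform value. Thus
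$$\ln(1/\pi_\omega)\le\Gamma|\omega|+1. \tag{6.1}$$
In round $t$, $\mathcal A_3$ does the following.

**Step 1.** Draw two experts independently, with probabilities proportional to the weights. Draw rules $r$ and $r'$ independently from their proposals, and draw $b$ uniformly from the range of $r'$.

**Step 2.** Play the better of $r(\ell^t)$ and $b$.

**Step 3.** Multiply the weight of each expert $\omega$ by $\exp(-c_\omega^t/k)$.

### 6.2 Proof of Theorem 6.1

First fix the bits $\xi_t$, and consider round $t$. Let $\mu$ and $\nu$ be the mean and variance of $c_\omega^t$ under the normalized weights. With probability at least $1/k$, we have $b=r'(\ell^t)$. By Jensen's inequality, the comparison therefore saves at least
$$\frac1k\,\mathbb E(c_\omega^t-c_{\omega'}^t)_+=\frac1{2k}\,\mathbb E|c_\omega^t-c_{\omega'}^t|\ge\frac1{2k}\,\mathbb E(c_\omega^t-c_{\omega'}^t)^2=\frac\nu k ,$$
where $\omega,\omega'$ are the two experts drawn. So the expected loss is at most $\mu-\nu/k$.

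Let $W^t$ be the total weight before round $t$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $W^{t+1}/W^t\le e^{-\mu/k}(1+\nu/k^2)$. Hence $\mu-\nu/k\le k\ln(W^t/W^{t+1})$. Summing over rounds and using (6.1), we see that the expected total loss is at most
$$\sum_tc_\omega^t+k\Gamma|\omega|+k\qquad\text{for every expert }\omega. \tag{6.2}$$

Now let $a^*$ be a best action in $\mathcal H$, and let $v^t=\ell^t(a^*)$. We define an expert $\omega^*$ round by round, writing $c^t$ for its expected loss. We put $t$ in its domain, with $\omega^*(t)=v^t$, exactly when $\xi_t=1$ and $|c^t-v^t|\ge\delta/2$. Its guess is then correct whenever $\xi_t=1$. So its history is consistent with $a^*$, and the guarantee of $\mathcal I$ gives
$$\sum_t\xi_t(c^t-v^t)_+\le M .$$

Let $P=\sum_t(c^t-v^t)_+$ and $Q=\sum_t(v^t-c^t)_+$. Since $c^t$ depends only on $\xi_1,\dots,\xi_{t-1}$, taking expectations gives
$$\mathbb EP\le M/\lambda\qquad\text{and}\qquad\mathbb E|\omega^*|\le(2\lambda/\delta)\,\mathbb E(P+Q).$$
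We apply (6.2) to $\omega^*$. As $2k\Gamma\lambda/\delta=1$, the regret is at most
$$\mathbb E(P-Q)+\mathbb E(P+Q)+k\le2M/\lambda+k=4k\Gamma M/\delta+k .$$
This proves the theorem. ∎

### 6.3 Proof of Corollary 6.1

The first inequality is immediate. For the second, consider any procedure with $B$ bit queries, and follow the branch on which every answer is $1$. The actions queried or played on this branch form a list of size at most $B+1$. If they all have loss $1$, then the procedure also has loss $1$. So every algorithm with $B$ bit queries can be replaced by a $(B+1)$-list algorithm which is at least as good.

We turn a list algorithm for realizable sequences into an informed algorithm by passing it only the rounds with $v^t=0$. These rounds form a realizable sequence, and the other rounds cause no positive regret. Theorem 6.1 now gives a $(B+2)$-list algorithm with the stated bound. By Lemma 2.1, it needs $B+1$ bit queries. ∎

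## 7 Lower Bounds

In this section, we show that the exponents in Corollary 4.1 are optimal. A single problem serves for all budgets and all horizons.

**Theorem 7.1.** *Let $1/2\le\alpha<1$ and $K\ge1$. Put $\gamma=\alpha/(1-\alpha)$ and $\delta=1/(2^K-1)$. There is a proper problem with $V=\{0,\delta,2\delta,\dots,1\}$, encoded in binary, with the following properties.*

*(a) Some algorithm without queries has, for all $n\ge2$, regret $O(n^\alpha)$ over $n$ rounds if $\alpha>1/2$, and $O(\sqrt n\ln^2n)$ if $\alpha=1/2$.*

*(b) For all $k,T\ge1$, every $k$-list algorithm has regret at least*
$$\frac{\delta\,T^{\alpha^k}}{160\,K\,(4k)^\gamma} \tag{7.1}$$
*over $T$ rounds.*

*(c) The bound (7.1) also holds for $B$ bit queries with $k=\lceil(B+1)/K\rceil$, and for $B$ arbitrary yes/no questions with $k=2^B$.*

Fix $\varepsilon>0$. If $B\le(1-\varepsilon)K\log_{1/\alpha}\ln T$, then the value of $k$ for bit queries satisfies $T^{\alpha^k}\ge\exp(\alpha(\ln T)^\varepsilon)$. So (7.1) exceeds every fixed power of $\ln T$ for large $T$. Together with Corollary 4.1, this shows that for $\alpha>1/2$ the worst-case budget for polylogarithmic regret is $(1+o(1))K\log_{1/\alpha}\ln T$.

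### 7.1 The Problem

Let $N_0=0$ and $N_i=\lceil2^{\gamma i}\rceil$ for $i\ge1$. An action is a triple $(i,h,u)$. Here $i\in\mathbb N$ is its *level*, $h:[N_i]\to\mathbb N$ is a table of labels, and $u=(u_1,u_2,\dots)$ is a sequence with $u_s\in[4^s]$.

A loss vector is specified by an *instance* $x\in\mathbb N$, a *label* $y\in\mathbb N$, a position $\kappa\in\{0,\dots,K-1\}$, and sets $F_s\subseteq[4^s]$ for $s\ge1$. We require that $|F_s|\le2^s$ and that only finitely many $F_s$ are nonempty. The action $(i,h,u)$ *fails* in either of the following cases:

- $x\le N_i$ and $h(x)\ne y$;
- $x>N_i$ and $u_s\in F_s$ for some $s\ge i$.

A failing action has loss $1$, whose code consists of ones. Every other action has loss $1-2^\kappa\delta$, whose code has a single zero in position $\kappa$.

Thus an action of level $i$ must know the labels of the first $N_i$ instances. On the other instances, a random choice of $u$ fails with probability at most $2^{1-i}$. Higher levels have less noise, but they have more to learn.

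### 7.2 Proof of Parts (b) and (c)

Let $T'=20T$, and choose $I$ with $N_I\ge T'$ and $2^I\ge2k$. Draw labels $y(1),\dots,y(T')$ independently and uniformly from $[2k]$. In each round $t$, make the following choices independently. The instance $x_t$ is uniform in $[T']$ and has label $y(x_t)$. The position $\kappa_t$ is uniform. The set $F_s$ is a uniform subset of size $2^s$ for $s\le I$, and is empty for $s>I$.

An action of level $I$ with the correct labels never fails. So no round contributes negative regret, and each failure of the player contributes at least $\delta$.

Call round $t$ *regular* if, for every $n\in[T']$, at least $n/2$ elements of $[n]$ are absent from $x_1,\dots,x_{t-1}$. If this is violated for some $n$, then for $j=\lfloor n/2\rfloor+1$, at least $j$ of the draws lie in $[2j]$. Hence a round is irregular with probability at most
$$\sum_{j\ge1}\binom Tj\Big(\frac{2j}{T'}\Big)^j\le\sum_{j\ge1}(e/10)^j<\frac12 .$$

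**Claim 7.1.** *Condition on a past which makes round $t$ regular. For any fixed list of $k$ actions, the probability that all of them fail in round $t$ is at least $T^{\alpha^k}/(4T'(4k)^\gamma)$.*

*Proof.* Let the levels be $i_1\le\dots\le i_k$. For $j\le k$, put $n_j=\min\{N_{i_j},T'\}$ and $q_j=2^{-i_j}/(4k)$. Put also $n_{k+1}=T'$. Fix $j\in[k+1]$. By regularity, with probability at least $n_j/(2T')$, the instance $x_t$ is new and at most $n_j$. Condition on such an instance.

The actions with $N_i\ge x_t$ predict at most $k$ labels, and $y(x_t)$ is still uniform in $[2k]$. So they all fail with probability at least $1/2$.

The remaining actions have indices below $j$ and levels below $I$. To such an action of level $i$, assign the coordinate $s=\max\{i,\lceil\log_2 (2k)\rceil\}\le I$. The action fails if $u_s\in F_s$. Since $k\le2^{s-1}$, any $d\le k$ given points all lie in $F_s$ with probability at least
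$$\prod_{l=0}^{d-1}\frac{2^s-l}{4^s-l}\ge(2^{-s-1})^d .$$
Moreover, $2^{-s-1}\ge2^{-i}/(4k)$. The sets $F_s$ are independent of each other and of the label. So the whole list fails with probability at least $n_jq_1\cdots q_{j-1}/(4T')$.

It remains to maximize over $j$. Define $Y_{k+1}=T'$ and $Y_j=\max\{n_j,q_jY_{j+1}\}$. Then $Y_1=\max_j n_jq_1\cdots q_{j-1}$, and every $Y_j$ is at most $T'$. We have
$$Y_j\ge\big(Y_{j+1}/(4k)\big)^\alpha .$$
This is clear if $n_j=T'$. Otherwise $n_j\ge2^{\gamma i_j}$, and it follows from $Y_j\ge n_j^{1-\alpha}(q_jY_{j+1})^\alpha$ and $\gamma(1-\alpha)=\alpha$. Iterating, and using $\alpha+\alpha^2+\dots=\gamma$, we obtain $Y_1\ge(4k)^{-\gamma}T^{\alpha^k}$. ∎

We sum the claim over the $T$ rounds, each of which is regular with probability at least $1/2$. This shows that a $k$-list algorithm fails at least $T^{\alpha^k}/(160(4k)^\gamma)$ times in expectation. Some fixed sequence therefore forces the regret in (b).

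A procedure with $B$ yes/no questions has at most $2^B$ possible outputs. It is no better than the list of these outputs, which gives the second statement of (c).

For bit queries, fix the past and the player's coins, and follow the branch on which every answer is $1$. Some position $\kappa$ is queried at most $\lfloor B/K\rfloor$ times on this branch. Form a list from the actions queried in position $\kappa$ and the action played at the end. Its size is at most $\lfloor B/K\rfloor+1=\lceil(B+1)/K\rceil=k$. If $\kappa_t=\kappa$ and the whole list fails, then every answer is $1$ and the player fails. The event $\kappa_t=\kappa$ has probability $1/K$ and is independent of which actions fail. Applying Claim 7.1 as before completes the proof of (c). ∎

### 7.3 Proof of Part (a)

We first show how to learn the label of a single instance.

**Claim 7.2.** *For each $\eta\in(0,1]$, there is a predictor for sequences of labels in $\mathbb N$ with the following property. If some fixed label makes $L$ mistakes, the predictor makes at most $(1+5\eta)L+(10/\eta)\ln(e/\eta)$ mistakes in expectation.*

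*Proof.* Expert $j\in\mathbb N$ has initial weight $1/(j(j+1))$. It predicts $1$ in the first $j$ rounds, and afterwards repeats the $j$th label. If the fixed label first appears in round $j$, then $j\le L+1$ and expert $j$ makes at most $L+1$ mistakes. If it never appears, the same holds for $j=1$. Lemma 2.2(a) gives the bound $(1+\eta)(L+1)+(4/\eta)\ln(L+2)$. The claim follows from $\ln(L+2)\le\eta^2(L+2)+2\ln(1/\eta)$. ∎

Assume for now that $K=1$, so that losses count failures, and that a bound $n\ge2$ on the number of rounds is known. Let $J=\lceil(1-\alpha)\log_2n\rceil$. Then $2^{-J}n\le n^\alpha$ and $2^{\gamma J}\le2^\gamma n^\alpha$. Let *block $s$* consist of the instances in $(N_{s-1},N_s]$. For each instance in a block $s\le J$, we run the predictor of Claim 7.2 on the rounds with that instance, using
$$\eta_s=2^{-(\gamma+1)(J-s)/2}.$$

We have one expert for each pair $(j,w)$ with $j\in[J]$ and $w\in\prod_{s<J}[4^s]$. It plays an action of level $j$ whose table is drawn from the predictors. It sets $u_s=w_s$ for $s<J$, and draws $u_s$ uniformly for $s\ge J$. The logarithm of the number of experts is $O(J^2)$. So Lemma 2.2(a), with equal weights and $\eta=1/\sqrt n$, follows the best expert up to $O(\sqrt n\ln^2n)$.

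It remains to compare the best expert with an arbitrary action $a=(i,h,u)$. Let $L_s$ be the loss of $a$ on the rounds whose instance is in block $s$. Let $j$ be the least positive integer such that
$$j=\min\{i,J\}\qquad\text{or}\qquad L_{j+1}\ge2^{1-j}n .$$
By minimality of $j$, and since $L_1\le n$, we have $L_s\le2^{2-s}n$ for all $s\le j$.

First, consider the rounds with $x\le N_j$. On these rounds $a$ uses its table, because $j\le i$. By Claim 7.2, the loss of every expert $(j,w)$ exceeds that of $a$ by at most
$$\sum_{s\le J}\Big(20\,\eta_s2^{-s}n+\frac{10N_s}{\eta_s}\ln\frac e{\eta_s}\Big). \tag{7.2}$$
Writing $d=J-s$, both $\eta_s2^{-s}n$ and $N_s/\eta_s$ are $O(n^\alpha2^{-(\gamma-1)d/2})$, while $\ln(e/\eta_s)=O(d+1)$. So (7.2) is $O(n^\alpha)$ when $\gamma>1$, and $O(\sqrt n\ln^2n)$ when $\gamma=1$.

Next, consider the rounds with $x>N_j$. There are three cases.

- If $j=i$, take $w_s=u_s$ for all $s<J$. Whenever $a$ does not fail, the expert can fail only through a coordinate $s\ge J$. So its excess loss is at most $2^{1-J}n\le2n^\alpha$.
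- If $j=J$, every expert $(j,w)$ has loss at most $2^{1-J}n\le2n^\alpha$ on these rounds.
- Otherwise $L_{j+1}\ge2^{1-j}n$. Averaged over all $w$, the loss of $(j,w)$ on these rounds is at most $2^{1-j}n$. So some expert $(j,w)$ does at least as well as $a$ on them.

This proves the required bound for every sequence of length at most $n$. Restarting with $n=2,4,8,\dots$ gives a single algorithm for all horizons.

Finally, let $K>1$. After each round $t$, we pass its vector of failures to the algorithm above with probability $2^{\kappa_t}\delta\le1$. This coin is independent of the action played in round $t$. So our regret against any action equals the expected regret, counted in failures, against that action on the rounds passed. The same bound therefore holds. ∎

### 7.4 Two Further Limits

We finish by showing that finite precision cannot be dropped, and that the logarithms in Theorems 4.1 and 6.1 are nearly necessary.

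**Proposition 7.1.** *There are two proper problems, each with regret $O(\sqrt n)$ without queries, with the following properties.*

*(a) The first has real losses in $[0,1]$. For all $k$ and $T$, every $k$-list algorithm has regret at least $\sqrt T/2$.*

*(b) The second has binary losses and $\mathrm{Mis}_0(T)\le1$. Every $k$-list algorithm has regret at least $\Omega(\ln T/\ln\ln T)-k$.*

*Proof.* Online gradient descent [15] has regret $O(\sqrt n)$ for linear losses with unit gradients on a closed convex subset of the unit ball of $\ell_2$. This gives the upper bounds for both problems below. In the second, we apply it to the distributions over actions.

For (a), the actions are the nonnegative vectors $a\in\ell_2$ of norm at most $1$. The loss vectors are $a\mapsto1-a_y$ for $y\in\mathbb N$. Draw each $y_t$ uniformly from $[D]$, where $D=4k^2T$. A fixed action has $\mathbb Ea_{y_t}\le1/\sqrt D$. So a $k$-list algorithm has expected total loss at least $T-kT/\sqrt D=T-\sqrt T/2$. The normalized vector of counts of $y_1,\dots,y_T$ has total loss at most $T-\sqrt T$.

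For (b), the actions are the positive integers, and the loss vectors are those with exactly one zero. On a realizable sequence, the first round reveals the perfect action. Now place the zero uniformly in $[T]$ in each round. A $k$-list algorithm finds it at most $k$ times in expectation. The best action matches it as often as the maximum load when $T$ balls are thrown into $T$ bins, which is $\Omega(\ln T/\ln\ln T)$ in expectation [10]. ∎

## A Proof of Lemma 2.2

The total weight is initially $1$. For (a), let $\bar L$ be the expected total loss of the algorithm. By convexity, $e^{-\eta c}\le1-(1-e^{-\eta})c$ for $c\in[0,1]$. Hence the final total weight is at most $\exp(-(1-e^{-\eta})\bar L)$. It is also at least $\pi_\omega e^{-\eta L}$. The bound follows by taking logarithms and using $1-e^{-\eta}\ge\eta/(1+\eta)$.

For (b), let $\bar G$ be the expected total gain of the algorithm. Since $(1+\eta)^g\le1+\eta g$ for $g\in[0,1]$, the final total weight is at most $e^{\eta\bar G}$. It is also at least $\pi_\omega(1+\eta)^G$. The bound follows from $\ln(1+\eta)\ge\eta-\eta^2/2$. ∎
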